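# Sharp Thresholds for Harmful Overfitting in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when fitting noisy data with small norm in $W^{k,p}(\mathbb R^d)$, $k>d/p$, is necessarily harmful. Karhadkar, Sietsema, Needell and Montúfar (2026) obtained a constant lower bound on the excess risk of approximately norm-minimizing interpolators for $k<1.5d/p$. We show that such a bound holds for all admissible distributions and losses in exactly three cases: $k=1$ and $p<2d$; $k\ge2$ and $p<d$; or $k=2$ and $p=d\ge3$. In every other case, for bounded losses, there are benign interpolators within any factor $\gamma>1$ of the minimal norm. Nevertheless, the exact minimizer of the standard Sobolev norm is harmful for every $k$, $p$ and $d$. If the norm is instead the sum of the $L^p$ norms of the derivatives, there is a single exception: for $k=1$ and $p>d+1+\sqrt{d^2+1}$, the minimizer converges to zero. The proofs combine an analysis of close pairs of inputs with a local regularity estimate for the nonlinear interpolation problem.

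## 1 Introduction

A predictor which interpolates noisy labels can generalize well if it confines the effect of each label to a very small region. In fixed dimension this requires narrow spikes, which have large derivatives. One therefore expects that controlling a Sobolev norm rules out benign overfitting.

Karhadkar et al. (2026) make this precise for interpolators whose $W^{k,p}$ norm is within a factor $\gamma$ of the minimum, provided that $d/p<k<1.5d/p$. The upper restriction excludes the smoothest spaces, where spikes should be most expensive. It is natural to ask whether it can be removed.

There is a real obstruction. Two nearby inputs with different labels are costly to fit, and a few such pairs can dominate the minimal norm. A bound on the total norm then says little about the interpolator near a typical point.

### Our contributions

We treat all dimensions $d$, all $p\in[1,\infty)$ and all integers $k>d/p$.

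- We find the exact range in which all approximate minimizers are harmful (Theorem 3.4). It contains every $k$ when $p<d$. Outside this range, any slack $\gamma>1$ permits benign overfitting for bounded losses.
- We show that $\gamma^{-pd/(kp-d)}$ is the optimal dependence on $\gamma$ under a mild coercivity condition, which cannot be dropped.
- We classify exact minimizers for all parameters (Theorem 3.5). For the standard norm they are always harmful, even when benign interpolators of almost the same norm exist.
- For the norm used by Karhadkar et al. (2026), the exact minimizer is harmful unless $k=1$ and $p>d+1+\sqrt{d^2+1}$. Beyond this threshold it tends to zero, and so overfits pure noise benignly.

**Organization:** Section 2 discusses earlier work and Section 3 states the results. Section 4 presents the supporting lemmas, from which Section 5 derives the theorems. The lemmas are proved in the appendices.

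## 2 Related work

Benign overfitting is best understood for linear regression (Bartlett et al., 2020). Mallinar et al. (2022) distinguish it from tempered and catastrophic overfitting. Non-Hilbertian norms have recently been studied by Kur and Bizeul (2026) and Barzilai and Shamir (2026), mainly in linear models.

In fixed dimension, Rakhlin and Zhai (2019) prove inconsistency for the Laplace kernel. Buchholz (2022) treats Sobolev kernels of order between $d/2$ and $3d/4$. Haas et al. (2023) extend this to overfitting estimators of comparable norm, and prove a bound in expectation for Sobolev dot-product kernels of any order on the sphere. Further kernel lower bounds are due to Beaglehole et al. (2023), Li et al. (2024) and Yang (2025). All of these concern Hilbert spaces.

The closest result is Theorem 3.7 of Karhadkar et al. (2026). We adopt its statistical model. We also use its strategy, which goes back to Rakhlin and Zhai, of comparing with a sum of bumps and accumulating risk near noisy points. Our benign interpolators use the signal-plus-spikes idea of Belkin et al. (2019) and Haas et al. (2023). The importance of unusually close inputs was observed for univariate ReLU networks by Joshi et al. (2023).

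Finally, our regularity argument combines a sampling inequality (Duchon, 1978; Narcowich et al., 2005) with hole filling (Widman, 1971). For $p=2$, this combination is used to prove decay of Lagrange functions by Matveev (1992) and Hangelbroek et al. (2010), and by Hangelbroek (2009) for nonuniform points. We apply it directly to the nonlinear minimizer with random data.

## 3 Setup and main result

Let $\Omega\subset\mathbb R^d$ be bounded and open with $C^1$ boundary. The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. from a distribution $\mu$ on $\overline\Omega\times\mathbb R$ with first marginal $\mu_x$. Fix $p\in[1,\infty)$ and an integer $k$ with
$$s:=k-d/p>0 .$$
Elements of $W^{k,p}(\mathbb R^d)$ are then continuous. Exact minimizers depend on the choice among equivalent norms, so we fix $q\in[1,p]$ and set
$$N(f)=\Big(\sum_{|\alpha|\le k}\|D^\alpha f\|_p^q\Big)^{1/q}.$$
The standard norm has $q=p$, and that of Karhadkar et al. (2026) has $q=1$.

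Let $N^*$ be the infimum of $N(f)$ over *interpolants*, that is, over $f\in W^{k,p}(\mathbb R^d)$ with $f(x_i)=y_i$ for all $i$. An interpolant is *approximately norm-minimizing with factor $\gamma$* ($\gamma$-ANM) if $N(f)\le\gamma N^*$. A *minimum-norm solution* $f^*$ is a $1$-ANM interpolant. For $p>1$ it exists and is unique, by reflexivity and strict convexity.

**Notation:** Positive constants $c,C$ depend only on $k,p,d,q,\mu$, the loss, and any subscripts, and may change between occurrences. All statements concern sufficiently large $n$. Cubes are closed and axis-parallel, and $\lambda S$ is the concentric dilate of a cube $S$. We write
$$[u]_U^p=\sum_{|\alpha|=k}\int_U|D^\alpha u|^p,\qquad \|u\|_U^p=\sum_{|\alpha|\le k}\int_U|D^\alpha u|^p,$$
omitting $U$ when $U=\mathbb R^d$. The notation $X_n=O_P(a_n)$ means that $X_n/a_n$ is bounded in probability.

### 3.1 Assumptions on loss function and data distribution

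Our standing assumptions are those of Karhadkar et al. (2026).

**Assumption 3.1 (Loss).** The loss $\ell:\mathbb R^2\to[0,\infty)$ is continuous, vanishes exactly on the diagonal, and satisfies $\ell(t,y)\le C\exp(C(1+|t|)(1+|y|))$.

**Assumption 3.2 (Distribution).** The density of $\mu_x$ is bounded above and away from zero on $\overline\Omega$. The conditional law $\nu_x$ of $y$ given $x$ is weakly continuous in $x\in\overline\Omega$. For almost every $x$, we have $\nu_x(|y|\ge t)\le2e^{-ct^2}$ for all $t\ge0$.

Write $\mathcal L(t;x)=\int\ell(t,y)\,d\nu_x(y)$.

**Assumption 3.3 (Smooth target and label noise).** There is $f_{\rm B}\in W^{k,p}(\mathbb R^d)$ such that $f_{\rm B}(x)$ minimizes $\mathcal L(\cdot\,;x)$ for almost every $x$. For some $\sigma,\rho>0$, the *regret* $\mathcal R(t;x)=\mathcal L(t;x)-\mathcal L(f_{\rm B}(x);x)$ satisfies $\nu_x\{y:\mathcal R(y;x)\ge\sigma\}\ge\rho$ for almost every $x$.

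The excess risk is $\mathcal E(f)=\int\mathcal R(f(x);x)\,d\mu_x(x)$.

One further condition affects only the exponent of $\gamma$. Call the regret *coercive* if $\inf\{\mathcal R(t;x):|t|\ge K,\ x\in\overline\Omega\}>0$ for some $K$. This holds for all losses $|t-y|^r$ with $r\ge1$. Put $\bar s=s$ if the regret is coercive or $s<1$. Otherwise fix any $\bar s\in(0,1)$, on which constants may also depend.

### 3.2 Main theorems

Call $(k,p,d)$ *subcritical* if
$$k=1,\ p<2d,\qquad\text{or}\qquad k\ge2,\ p<d,\qquad\text{or}\qquad k=2,\ p=d\ge3,$$
and *supercritical* otherwise. Every triple with $k<1.5d/p$ is subcritical.

**Theorem 3.4 (Approximate minimizers).**

(a) *In the subcritical case, with probability tending to one, for all $\gamma\ge1$ every $\gamma$-ANM interpolant satisfies*
$$\mathcal E(f)\ge c\,\gamma^{-d/\bar s}.$$
*The failure probability is $O(n^{-c})$ unless $k=2$ and $p=d$.*

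(b) *Let $\ell$ be bounded, $\epsilon>0$ and $\gamma\ge2$. With probability at least $1-\epsilon$, some $\gamma$-ANM interpolant satisfies $\mathcal E(f)\le C_\epsilon\gamma^{-d/s}$.*

(c) *In the supercritical case, if $\ell$ is bounded, then for every $\gamma>1$,*
$$\inf\{\mathcal E(f): f\text{ is }\gamma\text{-ANM}\}\to0\quad\text{in probability}.$$

With additive Gaussian noise, the loss $1-e^{-(t-y)^2}$ is bounded and has coercive regret. Thus both the range and the exponent $d/s=pd/(kp-d)$ in (a) are optimal.

Karhadkar et al. (2026) state this exponent without coercivity. Their oscillation bound (Corollary 4.5 there) fails for locally affine functions when $k\ge2$, and we do not use it. Appendix B shows that some condition of this kind is needed.

**Theorem 3.5 (Exact minimizers).** *Let $p_*=d+q+\sqrt{d^2+q^2}$.*

(a) *Suppose that $k\ge2$ or $p\le p_*$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, with probability at least $1-\epsilon$, every minimum-norm solution satisfies*
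$$\mathcal E(f^*)\ge c_\epsilon .$$
*The constant can be chosen independently of $\epsilon$ if $q=p$ or if the triple is subcritical.*

(b) *If $k=1$ and $p>p_*$, then $\|f^*\|_{L^p(\mathbb R^d)}\le n^{-c}$ with probability tending to one.*

Since $p_*>q$, part (a) covers all $k>d/p$ for the standard norm. It needs neither boundedness of the loss nor coercivity. For Gaussian regression we obtain a characterization of consistency.

**Corollary 3.6.** *Let $p>1$ and let $\mu_x$ be as in Assumption 3.2. Given $x$, let $y$ be Gaussian with mean $f_0(x)$, where $f_0\in W^{k,p}(\mathbb R^d)$, and with a variance that is positive and continuous on $\overline\Omega$. Then $\|f^*-f_0\|_{L^2(\mu_x)}\to0$ in probability if and only if $k=1$, $p>p_*$ and $f_0=0$ on $\Omega$.*

## 4 Proof overview and supporting results

The proof has four steps.

1. Find many small cubes on which an interpolant has either large regret or large derivatives.
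2. Estimate the minimal norm. It is dominated by close pairs precisely in the supercritical case.
3. Show that a fixed amount of extra norm per data point suffices to replace an interpolant by $f_{\rm B}$ on most of $\Omega$.
4. Show that the exact minimizer has bounded local norm on most cubes, even when its total norm is large.

We work in units of the typical spacing $h=n^{-1/d}$. Put $z_i=x_i/h$ and $u(z)=f(hz)$, and call $u$ an interpolant if $f$ is one. Each $z_i$ has density between $c/n$ and $C/n$ on $\Omega/h$. We have $N(f)=h^{-s}\tilde N(u)$, where
$$\tilde N(u)=\Big(\sum_{|\alpha|\le k}h^{(k-|\alpha|)q}\|D^\alpha u\|_p^q\Big)^{1/q},\qquad [u]\le\tilde N(u)\le C\|u\|.\tag{1}$$
Let $\tilde N^*=h^sN^*$.

### 4.1 Existence of noisy cells

In Appendix C.1 we fix a cube $\Omega_0\subset\Omega$. A *cell* is a unit lattice cube contained in $\Omega_0/h$.

**Lemma 4.1.** *There is $c_1>0$ such that, with probability at least $1-e^{-cn}$, at least $c_1n$ cells $Q$ are noisy in the following sense. The cell contains a data point with $c\le|y_i|\le C$, and every interpolant satisfies*
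$$[u]_Q\ge1,\qquad\int_Q\mathcal R(u(z);hz)\,dz\ge c\,[u]_Q^{-d/\bar s}.$$

On this event $\tilde N^*\ge cn^{1/p}$. Summing the regret over cells also gives
$$[u]_Q\le M\text{ on at least }c_1n/2\text{ noisy cells}\quad\Longrightarrow\quad\mathcal E(f)\ge cM^{-d/\bar s}.\tag{2}$$

### 4.2 Size of the minimal norm

For $0<t\le1$ define
$$\omega(t)=\begin{cases}t^s,&s<1,\\ t\,(\log(e/t))^{1-1/p},&s=1,\\ t,&s>1,\end{cases}\qquad I(t)=\int_t^1\frac{r^{d-1}}{\omega(r)^p}\,dr,\qquad D_n=(nI(h))^{1/p}.$$
The function $\omega$ is the modulus of continuity of $W^{k,p}$; the middle case goes back to Brezis and Wainger (1980). The quantity $D_n^p$ adds up a cost $\omega(t)^{-p}$ over pairs at distance $t$, down to the smallest rescaled distance, which is of order $h$.

The triple is subcritical exactly when $I(0+)<\infty$. Indeed, for $k=1$ convergence means $p-d<d$, and for $p<d$ it follows from $\omega(t)\ge t$. If $k\ge2$ and $p\ge d$, then $s>1$ and the integral diverges, unless $k=2$ and $p=d$. In that last case the integrand is $r^{-1}(\log(e/r))^{1-d}$, which is integrable exactly when $d\ge3$.

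**Lemma 4.2.** *In the subcritical case, $\tilde N^*\le Cn^{1/p}$ with the probability stated in Theorem 3.4(a). In the supercritical case, $\tilde N^*=O_P(D_n)$ if $d\ge2$ or $k=1$. If $d=1$ and $k\ge2$, then for every $\xi>0$, $\tilde N^*\le n^\xi D_n$ with probability tending to one.*

The lower bound controls each partial derivative separately.

**Lemma 4.3.** *In the supercritical case there are $a\in(0,1]$ and $L_0\ge1$, and for each $\epsilon>0$ a constant $c_\epsilon>0$, with the following property. Let $L=L_n\ge L_0$ be deterministic with $I(L^{-k-1})=o(I(h))$. With probability at least $1-\epsilon$, every interpolant satisfies*
$$c_\epsilon D_n\le L^{-a/2}[u]+L^k\tau^{|\alpha|-k}\|D^\alpha u\|_p\qquad(|\alpha|\le k).\tag{3}$$
*Here $\tau=1$ if $s>1$, and $\tau=h$ otherwise. For $(k,p,d)=(2,1,1)$, only the case $|\alpha|=k$ is asserted.*

Taking $L=L_0$ and $|\alpha|=k$ gives $[u]\ge c_\epsilon D_n$. In particular, $\tilde N^*/n^{1/p}\to\infty$ in probability in the supercritical case.

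### 4.3 Modifying an interpolant

**Lemma 4.4.** *Fix $\epsilon,\eta>0$ and $r\in(0,1/2)$. With probability at least $1-\epsilon$, for every interpolant $f$ there is an interpolant $\hat f$ such that, for the rescaled functions $u$ and $\hat u$,*
$$\tilde N(\hat u)\le(1+\eta)\tilde N(u)+C_{\epsilon,\eta}\,r^{-s}n^{1/p},\qquad\mu_x(\hat f\ne f_{\rm B})\le C_{\epsilon,\eta}\,r^d .$$

### 4.4 Local regularity of the minimum-norm solution

For weights $w_\alpha\ge0$, let $E_w(u)=\sum_{|\alpha|\le k}w_\alpha\|D^\alpha u\|_p^p$. Call an interpolant *$W$-minimal* if it minimizes some $E_w$ among interpolants, where all $w_\alpha\le W$ and $w_\alpha\ge1$ for $|\alpha|=k$. The weights may depend on the data.

**Lemma 4.5.** *For all $W\ge1$ and $\eta>0$ there is $M$ such that, with probability tending to one, every $W$-minimal interpolant satisfies $\|u\|_Q\le M$ on all but at most $\eta n$ cells.*

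When $k=1$, the weight $w_0$ of the undifferentiated term can be large. The next lemma describes its effect.

**Lemma 4.6.** *Let $k=1$, $W\ge1$ and $\epsilon>0$. The following holds with probability at least $1-\epsilon$. If $u$ minimizes $E_w$ among interpolants, where $w_0>0$ and $1\le w_\alpha\le W$ for $|\alpha|=1$, then*
$$c_{W,\epsilon}\min(1,w_0^{-d/p})\le n^{-1}\|u\|_p^p\le C_W(\log n)^p\,w_0^{-d/p}.$$

## 5 Proof of the main theorems

*Proof of Theorem 3.4.* For (a), Lemma 4.2 and (1) give $\sum_Q[u]_Q^p\le C\gamma^pn$. Hence at least half of the noisy cells have $[u]_Q\le C\gamma$, and (2) applies.

For (b) and (c), apply Lemma 4.4 to an interpolant with $\tilde N(u)\le(1+\eta)\tilde N^*$. Since the loss is bounded,
$$\frac{N(\hat f)}{N^*}\le(1+\eta)^2+C_{\epsilon,\eta}\,r^{-s}\frac{n^{1/p}}{\tilde N^*},\qquad\mathcal E(\hat f)\le C_{\epsilon,\eta}\,r^d .$$

For (b), take $\eta=1/5$, so that $(1+\eta)^2\le3\gamma/4$. Since $\tilde N^*\ge cn^{1/p}$, the other term is at most $\gamma/4$ for $r=C_\epsilon\gamma^{-1/s}$. If this $r$ is at least $1/2$, the claim follows directly from boundedness of the loss.

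For (c), choose $\eta$ with $(1+\eta)^2<\gamma$. Since $n^{1/p}/\tilde N^*\to0$ in probability, for each fixed $r$ the function $\hat f$ is $\gamma$-ANM with probability at least $1-2\epsilon$. As $r$ and $\epsilon$ are arbitrary, the claim follows. ∎

*Proof of Theorem 3.5.* The subcritical case of (a) is Theorem 3.4(a) with $\gamma=1$. In general, Lemma 4.5 with $\eta=c_1/2$, together with (2), gives $\mathcal E(f)\ge c_W$ for all $W$-minimal interpolants with probability tending to one. If $q=p$, then (1) shows that minimum-norm solutions are $1$-minimal, which proves (a).

It remains to consider supercritical triples with $q<p$. These include the triples in (b), since $p_*>\max(2d,q)$.

*Reduction to a weighted energy.* Let $u$ be the rescaled minimizer and $b_\alpha=\|D^\alpha u\|_p$. On the event of Lemma 4.1 we have $u\neq0$. Then every $b_\alpha$ is positive, since an $L^p(\mathbb R^d)$ function with a vanishing first partial derivative is zero. Define
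$$w_\alpha=h^{(k-|\alpha|)q}\big([u]/b_\alpha\big)^{p-q}.\tag{4}$$
By concavity of $t\mapsto t^{q/p}$, every interpolant $u'$ satisfies
$$0\le\tilde N(u')^q-\tilde N(u)^q\le\frac qp\,[u]^{q-p}\big(E_w(u')-E_w(u)\big).$$
Thus $u$ minimizes $E_w$, and $w_\alpha\ge1$ for $|\alpha|=k$. For (a), it suffices to bound all weights by a constant $W_\epsilon$. Below we intersect a fixed number of events of probability at least $1-\epsilon$, which is harmless since $\epsilon$ is arbitrary.

*The case $d=1$, $k\ge2$.* Here $s>1$, $I(t)\asymp t^{1-p}$ for small $t$, and the only top-order weight is $1$. For small $\xi>0$, Lemma 4.2 gives $[u]\le n^\xi D_n$, and $L=n^{3\xi/a}$ is admissible in Lemma 4.3. The first term on the right of (3) is then $o(D_n)$, so
$$b_\alpha\ge c_\epsilon n^{-\xi-3k\xi/a}[u].$$
For $|\alpha|<k$ this gives $w_\alpha\le C_\epsilon n^{-q+C\xi}\le1$, provided $\xi$ is small enough.

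In all other cases $[u]\le C_\epsilon D_n$. We take $L$ to be a constant so large that the first term on the right of (3) is at most half the left side. This yields
$$b_\alpha\ge c_\epsilon\tau^{k-|\alpha|}[u],\qquad c_\epsilon D_n\le[u]\le C_\epsilon D_n.\tag{5}$$
In particular, the top-order weights are bounded.

*The case $d\ge2$, $k\ge2$.* If $s>1$, then $\tau=1$ and (5) bounds all weights. Otherwise $k=p=d=2$, and $w_\alpha\le C_\epsilon h^{(k-|\alpha|)(2q-2)}\le C_\epsilon$.

*The case $k=1$.* Here $p\ge2d$, and only $w_0$ remains. Put
$$\theta=1-q/p,\qquad m_n=n^{-1}\|u\|_p^p=\|f^*\|_p^p,\qquad U_n=h^qI(h)^\theta .$$
By (4) and (5), $w_0$ is comparable to $U_nm_n^{-\theta}$, with constants depending on $\epsilon$. If $p=2d$, then $I(h)=\log(1/h)$ and $U_n\to0$. If $p>2d$, then $I(h)\asymp h^{2d-p}$, so
$$U_n\asymp h^{-(p^2-2(d+q)p+2dq)/p}.$$
The quadratic in the exponent has roots $d+q\pm\sqrt{d^2+q^2}$, the smaller of which is less than $d$. Hence $U_n$ is bounded for $p\le p_*$, and grows as a power of $n$ for $p>p_*$.

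If $p\le p_*$, the lower bound of Lemma 4.6 gives $w_0\le C_\epsilon\max(1,w_0^{\theta d/p})$. Since $\theta d/p<1$, the weight $w_0$ is bounded. This completes (a).

If $p>p_*$, the upper bound of Lemma 4.6 gives
$$m_n^{1-\theta d/p}\le C_\epsilon(\log n)^pU_n^{-d/p}.$$
The right side decays as a power of $n$ which does not depend on $\epsilon$. This proves (b). ∎

## 6 Conclusion

Approximate norm minimization forces harmful overfitting for all admissible problems exactly when the expected cost of a close pair is finite. Exact minimization remains harmful far beyond this range, because it constrains the interpolant locally. The only exception occurs when close pairs make the first derivatives so large that the $L^p$ term shrinks the solution to spikes.

Several questions remain. We do not determine when the constant in Theorem 3.5(a) can be made independent of $\epsilon$ for supercritical triples with $q<p$. Theorem 3.4(c) concerns bounded losses, and unbounded losses may be sensitive to large values near the closest pairs. Fractional orders would require a nonlocal version of Lemma 4.5.

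## A Background on Sobolev spaces

We use the following standard facts (Adams and Fournier, 2003, Chapter 4; Brenner and Scott, 2008, Chapter 4). Let $Q$ be a unit cube or unit ball, and let $kp>d$.

- *Morrey's inequality.* If $0<s'\le s$ and $s'<1$, then $|u(z)-u(z')|\le C_{s'}\|u\|_Q|z-z'|^{s'}$ on $Q$. Also $\sup_Q|u|\le C\|u\|_Q$.
- *Algebra property.* $\|uv\|_Q\le C\|u\|_Q\|v\|_Q$.
- *Polynomial approximation.* Some polynomial $P$ of degree less than $k$ satisfies
$$\|u-P\|_Q+\sup_Q|u-P|\le C_0[u]_Q.\tag{6}$$

For polynomials of degree less than $k$, equivalence of norms gives $\|P\|_Q+\sup_Q|\nabla P|\le C\sup_Q|P|$.

We also use the Littlewood–Paley decomposition $v=\sum_{m\ge0}P_mv$, where $P_mv$ has Fourier support in $B(0,2^{m+1})$ (Bahouri et al., 2011, Chapter 2). Bernstein's inequalities state that
$$\|P_mv\|_\infty\le C2^{md/p}\|P_mv\|_p,\qquad\|\nabla P_mv\|_\infty\le C2^m\|P_mv\|_\infty.$$
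For integers $0\le j\le k$, the sequence $2^{mj}\|P_mv\|_p$ is bounded by $C\|v\|_{W^{j,p}}$. When $p=2$, so is its $\ell^2$ norm.

A set $Z$ is *$H$-dense* in a cube $S$ if it meets every subcube of $S$ of side $H$. We include a proof of the classical sampling inequality in the form we need.

**Lemma A.1.** *There is $m_0\ge1$ with the following property. Let $S$ have side at least $m_0H$, let $Z\subset S$ be $H$-dense, and let $|u|\le K$ on $Z$. Then for $|\alpha|\le k$,*
$$\|D^\alpha u\|_{L^p(S)}\le CH^{-|\alpha|}\big(K|S|^{1/p}+H^k[u]_S\big).$$

*Proof.* Partition $S$ into cubes of side between $m_0H$ and $2m_0H$. Rescale one of them to a unit cube $Q$, and take $P$ from (6). Every point of $Q$ is within $\sqrt d/m_0$ of $Z\cap Q$. For large $m_0$, the gradient bound for polynomials gives
$$\sup_Q|P|\le2\sup_{Z\cap Q}|P|\le2K+2C_0[u]_Q .$$
Thus $\|u\|_Q\le C(K+[u]_Q)$. Scale back and sum the $p$th powers. ∎

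## B Proof of Corollary 3.6 and the role of coercivity

*Proof of Corollary 3.6.* For the squared loss, $f_{\rm B}=f_0$ and $\mathcal R(t;x)=(t-f_0(x))^2$. The conditional mean and variance are continuous and bounded, and the variance is bounded away from zero. Hence Assumptions 3.1–3.3 hold. Theorem 3.5(a) excludes consistency unless $k=1$ and $p>p_*$. In that case $p>2$, so Theorem 3.5(b) gives $\|f^*-f_0\|_{L^2(\mu_x)}\to\|f_0\|_{L^2(\mu_x)}$ in probability. ∎

**Proposition B.1.** *If $p<d$ and $s>5$, there are $\mu$ and $\ell$ satisfying Assumptions 3.1–3.3 for which Theorem 3.4(a) fails with $s$ in place of $\bar s$.*

This applies, for example, to $(k,p,d)=(21,2,30)$, for which $k<1.5d/p$.

*Proof.* Let $y=\pm1$ be a fair sign independent of $x$. Let $\ell(t,y)=\Psi(|t-y|)$, where $\Psi(r)$ equals $r^2$ on $[0,2]$, equals $4$ on $[2,4]$, decreases linearly to $1$ on $[4,5]$, and equals $1$ afterwards. Then $\mathcal L\ge1$, with equality at $t=0$ and for $|t|\ge6$, while $\mathcal L=2$ at $t=\pm1$. The assumptions hold with $f_{\rm B}=0$.

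Let $g$ be the interpolant of Appendix C.2, with $\kappa=1$. By (10) and (11) there, $\mathbb E\|g\|^p\le Cn$ and $\mathbb E\int|g|^{d/2}\le Cn$.

Choose a smooth $\varphi:\mathbb R^d\to[0,1]$ which equals $|z|^2$ near $0$, is positive elsewhere, and equals $1$ for $|z|\ge1$. Choose $\chi\in C_c^\infty$ equal to $1$ on $\Omega$, and put
$$v(z)=\chi(hz)\prod_j\varphi(z-z_j).$$
The derivatives of $v$ at $z$ up to order $k$ are at most $C(1+\#\{j:|z-z_j|\le1\})^k$, so $\mathbb E\|v\|^p\le Cn$. For $z\in\Omega/h$, independence gives $\mathbb E\,v(z)^{-2d/5}\le(1+C/n)^n\le C$.

For $\lambda\ge1$, the function $u=g+\lambda v$ interpolates. Its regret is bounded, and vanishes unless $|g|>\sqrt\lambda$ or $v<7/\sqrt\lambda$. Its expected excess risk is therefore at most $C\lambda^{-d/5}$. By Markov's inequality and $\tilde N^*\ge cn^{1/p}$, with probability at least $1/2$ it is $C\lambda$-ANM and has excess risk at most $C\lambda^{-d/5}$. For large fixed $\lambda$, this contradicts a lower bound $c\gamma^{-d/s}$. ∎

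## C Proofs from Section 4

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ which equals $1$ on the closed unit ball and is supported in $B(0,2)$. Put $\delta_i=\min(1,\min_{j\ne i}|z_i-z_j|)$. A union bound gives, for $t,\eta\in(0,1]$,
$$\mathbb P(\delta_i<t\mid z_i,y_i)\le Ct^d,\qquad\mathbb P(\min_i\delta_i<\eta h)\le C\eta^d.\tag{7}$$
We will use the bump interpolant
$$g_0(z)=\sum_iy_i\,\phi\big(4(z-z_i)/\delta_i\big).$$
Its summands have disjoint supports, and the $i$th contributes at most $C|y_i|^p\delta_i^{-sp}$ to $\|g_0\|^p$.

We also use McDiarmid's inequality. If a function of $n$ independent variables changes by at most $\Delta$ when one variable is replaced, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(n\Delta^2))$.

### C.1 Noisy cells

The regret is continuous and nonnegative; compare Lemma 4.6 of Karhadkar et al. (2026). Indeed, a bound $\int e^{cy^2}d\nu_x\le C$ extends from almost every $x$ to every $x$ by weak continuity. By Assumption 3.1, the tails of the integral defining $\mathcal L$ are then uniformly small for bounded $t$. Continuity follows by truncation, and nonnegativity extends from almost every $x$ to every $x$.

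Choose $x_0\in\Omega$ at which the noise condition holds. Some $a_1\in\operatorname{supp}\nu_{x_0}$ has $\mathcal R(a_1;x_0)\ge\sigma$. Since $\mathcal L(a_1;x_0)>0$, the support contains a second point $a_2$. By continuity and weak continuity, there are a cube $\Omega_0\subset\Omega$, bounded open intervals $J_1\ni a_1$ and $J_2\ni a_2$, and $c_0>0$ such that $\operatorname{dist}(J_1,J_2)\ge c_0$ and, for all $x\in\Omega_0$,
$$\nu_x(J_1),\ \nu_x(J_2)\ge c_0,\qquad\mathcal R(t;x)\ge c_0\ \text{ whenever }\operatorname{dist}(t,J_1)\le c_0 .$$

Extend the sample to an infinite i.i.d. sequence, and take three consecutive groups from its start with independent $\mathrm{Poisson}(n/4)$ sizes. With probability at least $1-e^{-cn}$, all three lie in the original sample. We intersect with this event whenever we use interpolation at their points.

From the three groups keep the rescaled inputs with labels in $J_1$, $J_2$ and $J_1$, respectively. This gives independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$, whose intensities on $\Omega_0/h$ lie between $c$ and $C$.

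A cube $S$ of side $R\ge H$ can be tiled by cubes of side between $H/3$ and $H/2$. A set meeting all tiles is $H$-dense. Hence
$$\mathbb P(Z\text{ is not }H\text{-dense in }S)\le(3R/H)^de^{-cH^d}.\tag{8}$$
This applies to $Z=\{z_i\}$ if $S\subset\Omega/h$, and to $Z=\Pi_l$ if $S\subset\Omega_0/h$.

*Proof of Lemma 4.1.* Fix a small $H_0\le1/m_0$, and consider the cells in which both $\Pi_1$ and $\Pi_2$ are $H_0$-dense. These events are independent across cells and have probability bounded below. So at least $c_1n$ of them occur with probability at least $1-e^{-cn}$. Each such cell $Q$ contains a label with $c_0/2\le|y_i|\le C$.

Let $u$ be an interpolant and $M=[u]_Q$. Lemma A.1 with $H=1/m_0$ gives $\|u\|_Q\le C(1+M)$, with $C$ independent of $H_0$. Two points of $Q$ at distance at most $\sqrt dH_0$ have labels differing by at least $c_0$. For small $H_0$, Morrey's inequality therefore forces $M\ge1$.

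Fix $z_0\in\Pi_1\cap Q$. If $\bar s<1$, Morrey's inequality gives $|u-u(z_0)|\le c_0$ on $Q\cap B(z_0,cM^{-1/\bar s})$. This proves the regret bound.

Otherwise the regret is coercive, with some threshold $K$, and $\bar s=s$. Take a subcube of $Q$ of side $M^{-1/s}$ containing $z_0$, and rescale it to a unit cube $Q'$. The rescaled function $v$ has $[v]_{Q'}\le1$. Let $P$ be its polynomial from (6).

- If $\sup_{Q'}|P|\ge2(K+C_0)$, the gradient bound for polynomials gives $|P|\ge K+C_0$ on a fixed fraction of $Q'$. There $|v|\ge K$.
- Otherwise $\|v\|_{Q'}\le C$. Morrey's inequality then gives $|v-u(z_0)|\le c_0$ on a fixed fraction of $Q'$.

In both cases the regret is at least $c$ on a subset of $Q$ of volume at least $cM^{-d/s}$. ∎

### C.2 Upper bounds on the minimal norm

The function $\omega$ is increasing, $\omega(t)/t$ is nonincreasing, $t\le\omega(t)\le1$, and $t\omega'(t)\ge c\,\omega(t)$. Integrating over $[t,2t]$ and $[\eta t,t]$ gives, for $t\le1/2$ and $0<\eta<1$,
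$$c\,t^d\omega(t)^{-p}\le I(t)\le I(\eta t)\le C\eta^{-p}I(t).\tag{9}$$

**Lemma C.1.** *For $0<t\le1$ there is a smooth map $\Xi_t:\mathbb R^d\to\mathbb R^d$ such that $\Xi_t(z)$ is always a scalar multiple of $z$, $\Xi_t(z)=z$ for $|z|\le t$, and $\|\Xi_t\|\le Ct/\omega(t)$.*

*Proof.* For $s<1$ take $z\phi(z/t)$, and for $s>1$ take $z\phi(z)$. The bounds follow by scaling.

For $s=1$, average the maps $z\phi(2^jz)$ over $0\le j\le J=\lfloor\log_2(1/t)\rfloor$. Since $k\ge2$, their derivatives of order $k$ are supported in disjoint annuli, and have $L^p$ norms at most $C$. Their lower derivatives have norms at most $C2^{-j}$. The average thus has norm at most $C(J+1)^{1/p-1}$. ∎

We now build a localized Lagrange basis. Fix $\kappa\in(0,1]$ and an index $i$. Let $\zeta_1,\dots,\zeta_m$ be those vectors $(z_j-z_i)/\kappa$, $j\ne i$, of length at most $1$. Order them by their lengths $t_1\le\dots\le t_m$, and put
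$$\psi_i(z_i+\kappa z)=\phi(4z)\prod_{l=1}^m\big(1-t_l^{-2}\,\zeta_l\cdot\Xi_{t_l}(z)\big).$$
Then $\psi_i(z_j)=\mathbf 1_{i=j}$, so $g=\sum_iy_i\psi_i$ interpolates.

The $l$th factor has norm at most $C/\omega(t_l)$ on the unit ball. At most $m+1\le2^m$ of the functions $\psi_j$ are nonzero at any point of the support of $\psi_i$. By the algebra property there is $C_1\ge2$, independent of $\kappa$, such that with
$$Y_i=(1+|y_i|)\prod_{l=1}^m\frac{C_1}{\omega(t_l)}$$
we have
$$\|g\|^p\le C_\kappa\sum_iY_i^p,\qquad|g(z)|\le C_\kappa\max_i\,Y_i\mathbf 1\{|z-z_i|\le1\}.\tag{10}$$

Let $\Phi\ge1$ be submultiplicative and of polynomial growth on $[1,\infty)$. Conditioning on $(z_i,y_i)$ and using independence of the other inputs gives
$$\mathbb E\,\Phi(Y_i)\le C_\Phi\Big(1+\frac Cn\int_0^1t^{d-1}\Phi\big(C_1/\omega(t)\big)\,dt\Big)^{n}.\tag{11}$$
In particular, $\mathbb EY_i^b\le C_b$ for $0<b<d$.

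*Proof of Lemma 4.2.* By (1), it suffices to bound the norm $\|\cdot\|$ of some interpolant.

*Subcritical case.* Take $\kappa=1$. If $k=2$ and $p=d\ge3$, the integral in (11) is finite for $\Phi(x)=x^p(1+\log x)^{1/2}$. In the other cases it is finite for $\Phi(x)=x^{p+\eta}$ with small $\eta>0$. Hence $\mathbb EY_i^p\le C$. Moreover, $\mathbb E[Y_i^p;\,Y_i^p>n^{1/4}]$ is $o(1)$ in the first case and $O(n^{-c})$ in the others. By Markov's inequality, the terms $Y_i^p$ exceeding $n^{1/4}$ sum to at most $n$ with the required probability.

An index with $Y_i^p\le n^{1/4}$ has at most $\log_2n$ neighbors within distance $1$. So any unit ball contains at most $C\log n$ such indices. Replacing one observation affects only indices within distance $1$ of its old or new position. It therefore changes $\sum_iY_i^p\mathbf 1\{Y_i^p\le n^{1/4}\}$ by at most $Cn^{1/4}\log n$. McDiarmid's inequality bounds this sum by $Cn$ with failure probability at most $\exp(-c\sqrt n/\log^2n)$. Now apply (10).

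*Supercritical case, $k=1$.* By (7),
$$\mathbb E\big[|y_i|^p\delta_i^{-sp};\,\delta_i\ge\eta h\big]\le C(1+I(\eta h)).$$
Together with (7), (9) and Markov's inequality, this gives $\|g_0\|=O_P(D_n)$.

*Supercritical case, $d=1$ and $k\ge2$.* For $0<b<1$, (10) and (11) give $\|g\|\le C(\sum_iY_i^b)^{1/b}=O_P(n^{1/b})$. Here $\omega(t)=t$, so $D_n\ge cn$. Take $b$ close to $1$.

*Supercritical case, $d\ge2$ and $k\ge2$.* We treat the two nearest neighbors together. When $m\ge2$, let $\vartheta$ be the angle between $\zeta_1$ and $\zeta_2$. Let $\zeta_1^*,\zeta_2^*$ be the dual basis in their span, so that $|\zeta_l^*|=1/(t_l\sin\vartheta)$. Since $\Xi_t(z)$ is parallel to $z$, the function
$$1-\zeta_1^*\cdot\Xi_{t_1}(z)-\zeta_2^*\cdot\Xi_{t_2}(z)$$
equals $1$ at $0$ and vanishes at $\zeta_1$ and $\zeta_2$. Its norm on the unit ball is at most $C/(\omega(t_1)\sin\vartheta)$.

Use this function in place of the first two factors of $\psi_i$ whenever $\sin\vartheta>\omega(t_2)$. After enlarging $C_1$, (10) holds with $\omega(t_2)$ replaced by $\max(\omega(t_2),\sin\vartheta)$. Call the resulting variables $Y_i'$. For $m\ge1$, write $Y_i'=F/\omega(t_1)$, where $F\ge1$ does not involve $t_1$.

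For $T\ge1$ let $G(T)=\int_0^1t^{d-1}\min(\omega(t)^{-p},T)\,dt$. Then
$$\int_0^1t^{d-1}\min\big(F^p\omega(t)^{-p},T\big)\,dt\le F^dG(T).\tag{12}$$
This is immediate if $p=d$. If $p>d$, then $\omega(t)=t$, and we substitute $t=Ft'$.

Condition on $(z_i,y_i)$. On the event that there are exactly $m$ neighbors, $(\zeta_1,\dots,\zeta_m)$ has density at most $(C\kappa^d)^m$ on $\{t_1\le\dots\le t_m\le1\}$. We bound the contribution of $m\ge2$ to $\mathbb E\min(Y_i'^p,T)$ in three integrations, using $\omega(t)\ge t$.

1. Integration over $t_1$ gives at most $F^dG(T)$, by (12).
2. Integration over the direction of $\zeta_1$ gives the factor
$$C\int_0^\pi\frac{\sin^{d-2}\vartheta}{\max(t_2,\sin\vartheta)^d}\,d\vartheta\le\frac C{t_2}.$$
3. Integration over $\zeta_3,\dots,\zeta_m$ and summation over $m$ give the factor
$$\sum_{m\ge2}\frac{\big(C\kappa^d\log(1/t_2)\big)^{m-2}}{(m-2)!}=t_2^{-C\kappa^d}\le t_2^{-1/2},$$
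once $\kappa$ is fixed small enough.

The remaining integral $\int_0^1t_2^{d-5/2}dt_2$ is finite because $d\ge2$. The contributions of $m=0$ and $m=1$ are also at most $CG(T)$. Averaging over $y_i$, we obtain $\mathbb E\min(Y_i'^p,T)\le CG(T)$.

Finally, $G(T)\le I(\eta h)+\eta^dT/n$. With $T=KD_n^p$, Markov's inequality and (9) give
$$\mathbb P\Big(\sum_iY_i'^p\ge T\Big)\le\frac nT\,\mathbb E\min(Y_1'^p,T)\le C\Big(\frac{\eta^{-p}}K+\eta^d\Big).$$
Choose $\eta$ small and then $K$ large. ∎

### C.3 Lower bounds on individual derivatives

We need a version of Morrey's inequality which singles out one derivative.

**Lemma C.2.** *Suppose that $s\ne1$ or $p=2$. There is $a\in(0,1]$ such that the following holds. Let $L\ge1$, let $S$ have side $R=L^{k+1}$, and let $z,z'\in\frac12S$ with $t=|z-z'|\in(0,1]$. Put $t_0=1$ if $s>1$, and $t_0=t$ otherwise. Then for $|\alpha|\le k$,*
$$|u(z)-u(z')|\le C\omega(t)\Big(L^{-a}\|u\|_S+L^kt_0^{|\alpha|-k}\|D^\alpha u\|_{L^p(S)}\Big).$$

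*Proof.* We first show that any $v\in L^p$ with Fourier support in $B(0,2)$ satisfies
$$\|v\|_\infty\le C\big(L^{-1/p}\|v\|_p+L^{|\alpha|}\|D^\alpha v\|_p\big).\tag{13}$$
Write $v=v*\varphi$ for a fixed Schwartz function $\varphi$. Let $T_j$ average over translations of length between $0$ and $L$ in the $j$th coordinate. Since $\|T_j\varphi\|_1\le C$ and $\|T_j\varphi\|_\infty\le C/L$, Hölder's inequality gives $\|T_jv\|_\infty\le CL^{-1/p}\|v\|_p$.

The operator $1-T_j$ is $\partial_j$ followed by convolution with a measure of total variation at most $L$. Thus
$$\Big\|\prod_j(1-T_j)^{\alpha_j}v\Big\|_\infty\le L^{|\alpha|}\|D^\alpha v\|_\infty\le CL^{|\alpha|}\|D^\alpha v\|_p .$$
In the expansion of the product, each term other than $v$ contains some $T_j$. These operators commute and are contractions on $L^\infty$, so (13) follows.

Now take a cutoff $\chi:\mathbb R^d\to[0,1]$ supported in $S$ and equal to $1$ on $\frac12S$, with $|D^\beta\chi|\le CR^{-|\beta|}$. Put $v=\chi u$ and write $D^\alpha v=\chi D^\alpha u+v'$. Leibniz's rule gives $\|v\|\le C\|u\|_S$ and $\|v'\|_{W^{k-|\alpha|,p}}\le CR^{-1}\|u\|_S$. Define
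$$A_m=2^{mk}\|P_mv\|_p+R\,2^{m(k-|\alpha|)}\|P_mv'\|_p,\qquad B_m=\|P_m(\chi D^\alpha u)\|_p .$$
These sequences are bounded by $C\|u\|_S$ and $C\|D^\alpha u\|_{L^p(S)}$, respectively. For $p=2$, their $\ell^2$ norms obey the same bounds.

For $2^m\le L/t_0$, rescaling (13) and using $L^{|\alpha|}/R\le L^{-1/p}$ gives
$$2^{ms}\|P_mv\|_\infty\le C\big(L^{-1/p}A_m+L^kt_0^{|\alpha|-k}B_m\big).\tag{14}$$
For all $m$, Bernstein's inequalities bound the left side by $CA_m$. They also give
$$|u(z)-u(z')|\le C\sum_me_m\,2^{ms}\|P_mv\|_\infty,\qquad e_m=2^{-ms}\min(1,2^mt).$$

If $s\ne1$, then $\sum_me_m\le C\omega(t)$. If $s=1$ and $p=2$, then $(\sum_me_m^2)^{1/2}\le C\omega(t)$. Together with (14), this bounds the terms with $2^m\le L/t_0$.

The sum of the remaining $e_m$ is at most $Ct^sL^{-s}$ if $s\le1$, and at most $CtL^{1-s}$ if $s>1$. The lemma follows with $a=\min(1/p,s)$ and $a=\min(1/p,s-1)$, respectively. ∎

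*Proof of Lemma 4.3.* Lemma C.2 applies to all supercritical triples except $(2,1,1)$, for which we set $a=1$. Put $R=L^{k+1}$ and $H=L^{a/(2k)}$. The hypothesis on $L$ and (9) imply $Rh\to0$. So $\Omega_0/h$ contains at least $cn/R^d$ lattice cubes $S$ of side $R$.

Call $S$ *dense* if $\Pi_3$ is $H$-dense in it. For large $L_0$ we have $R\ge m_0H$, and by (8) each $S$ is dense with probability at least $1/2$.

Let $t_S$ be the least distance between $\Pi_1\cap\frac12S$ and $\Pi_2\cap\frac12S$. For $t\le1/R$, the cube $\frac12S$ contains at least $c(R/t)^d$ disjoint cubes of diameter $t$. Each independently meets both processes with probability at least $ct^{2d}$. Hence $\mathbb P(t_S\le t)\ge c(Rt)^d$.

For a constant $A\ge1$, consider the independent variables
$$X_S=\omega(\max(t_S,Ah))^{-p}\,\mathbf 1\{t_S\le1/R,\ S\text{ dense}\}.$$
Since $\Pi_3$ is independent of $t_S$,
$$\mathbb EX_S\ge\frac12\int_{Ah}^{1/R}\mathbb P(t_S\le t)\,(-\omega^{-p})'(t)\,dt\ge cR^d\big(I(Ah)-I(1/R)\big).$$
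By (9) and the hypothesis on $L$, it follows that
$$\mathbb E\sum_SX_S\ge cnI(Ah)\ge cA^d\omega(Ah)^{-p}.$$
Each $X_S$ is at most $\omega(Ah)^{-p}$. By Chebyshev's inequality, the sum is at least half its mean with probability at least $1-CA^{-d}$. Choosing $A$ in terms of $\epsilon$ and using (7) and (9), we obtain with probability at least $1-\epsilon$ that
$$\sum_SX_S\ge c_\epsilon D_n^p,\qquad\min_i\delta_i\ge c_\epsilon h .$$
The constants do not depend on $L$.

Suppose that $X_S>0$. The labels of the pair realizing $t_S$ differ by at least $c_0$. Lemma A.1, applied to $\Pi_3$, gives $\|u\|_S\le C(R^{d/p}+L^{a/2}[u]_S)$. By Lemma C.2,
$$X_S^{1/p}\le C_\epsilon\Big(R^{d/p}+L^{-a/2}[u]_S+L^k\tau^{|\alpha|-k}\|D^\alpha u\|_{L^p(S)}\Big).$$
For $(k,p,d)=(2,1,1)$ and $|\alpha|=2$, the same bound follows from the elementary inequality $\sup_S|u'|\le C\|u\|_S$.

Sum the $p$th powers over $S$. The terms $R^{d/p}$ contribute $O(n)=o(D_n^p)$ and can be absorbed into the left side. This gives (3). ∎

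### C.4 Modifying an interpolant

*Proof of Lemma 4.4.* Put $H=(A\log(1/r))^{1/d}$, where the constant $A$ is so large that $H\ge1$ and $e^{-cH^d}\le r^d$ in (8). Put $R=MH$, where $M\ge m_0$ will depend only on $\eta$.

Tile $\mathbb R^d$ by cubes $S$ of side $R$. Call $S$ *good* if $3S\subset\Omega/h$, the inputs are $H$-dense in $3S$, and $\delta_i\ge r/R$ for all $z_i\in3S$. By (7) and (8), a cube with $3S\subset\Omega/h$ fails to be good with probability at most $C_Mr^d$.

Take a smooth nonnegative partition of unity $\chi_S$, with $\chi_S$ supported in $3S$ and $|D^\beta\chi_S|\le CR^{-|\beta|}$. Let $\chi$ be the sum of $\chi_S$ over good cubes. With $u_{\rm B}(z)=f_{\rm B}(hz)$, define
$$g_1=u_{\rm B}+\sum_{i:\ \delta_i\ge r/R}\big(y_i-u_{\rm B}(z_i)\big)\,\phi\Big(\frac{4(\cdot-z_i)}{\min(r,\delta_i)}\Big),\qquad\hat u=(1-\chi)u+\chi g_1 .$$
For good $S$, the function $g_1$ fits all data in $3S$. Hence $\hat u$ interpolates. Since $\|u_{\rm B}\|^p\le Cn$ and $r^dR^{sp}\le C_M$, (7) gives
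$$\mathbb E\|g_1\|^p\le Cn\big(r^{-sp}+r^d(R/r)^{sp}\big)\le C_M\,nr^{-sp}.\tag{15}$$

By Leibniz's rule,
$$D^\alpha\hat u=(1-\chi)D^\alpha u+\chi D^\alpha g_1+\sum_{\beta<\alpha}\binom\alpha\beta D^{\alpha-\beta}\chi\;D^\beta(g_1-u).$$
Apply Lemma A.1 with $K=0$ to $g_1-u$ on $3S$ for each good $S$. These cubes have bounded overlap, so the last sum has $L^p$ norm at most
$$C\sum_{\beta<\alpha}R^{-|\alpha-\beta|}H^{k-|\beta|}[g_1-u]\le CM^{-1}H^{k-|\alpha|}[g_1-u].$$
Since $hH\le1$ for large $n$, (1) gives
$$\tilde N(\hat u)\le(1+C/M)\tilde N(u)+C\|g_1\|,$$
with $C$ independent of $M$. Choose $M\ge C/\eta$.

The set $\{\hat u\ne u_{\rm B}\}$ is covered by the balls $B(z_i,r)$ and the cubes $3S$ with $S$ not good. This cover does not depend on $u$. The cubes $3S$ not contained in $\Omega/h$ cover a volume $o(n)$ of that set. Thus the expected volume of the cover inside $\Omega/h$ is at most $C_Mnr^d$. Markov's inequality, applied to this bound and to (15), finishes the proof. ∎

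### C.5 Local regularity

*Proof of Lemma 4.5.* Put $j_1=\lceil\log^3n\rceil$, $b=\min(1,d/(2sp))$ and $\Gamma=(d+2)/b$. For a cell $Q$, write $Q_j=jQ$. For large $n$, these cubes lie in $\Omega/h$ whenever $j\le j_1$.

*Regular cells.* Since $b\le1$ and $spb\le d/2$, (7) gives
$$\mathbb E\|g_0\|_{Q_j}^{pb}\le Cj^d,\qquad\mathbb E\|g_0\|^{pb}\le Cn .$$
In particular, $\|g_0\|^p\le n^{2/b}$ with probability tending to one.

Call $Q$ *regular* if, for every integer $j$ with $j_0\le j\le j_1$, we have $\|g_0\|_{Q_j}^p\le j^\Gamma$ and the inputs are $j^{1/(2kp)}$-dense in $Q_j$. By Markov's inequality and (8), a cell is irregular with probability at most
$$\sum_{j\ge j_0}\Big(Cj^{-2}+(3j)^d\exp\big(-cj^{d/(2kp)}\big)\Big).$$
Fix $j_0\ge m_0^2$ so large that the expected number of irregular cells is at most $\eta n/2$.

Regularity of $Q$ depends only on the data in $Q_{j_1+3}$. Replacing one observation therefore changes the number of irregular cells by at most $Cj_1^d$. By McDiarmid's inequality, this number is at most $\eta n$ with probability tending to one. The rest of the argument is deterministic.

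*Comparison.* Let $Q$ be regular, let $u$ be $W$-minimal, and put $v=u-g_0$ and $V_j=\|v\|_{Q_j}^p$. Since $v$ vanishes at all inputs, Lemma A.1 gives
$$V_j\le C\sqrt j\,[v]_{Q_j}^p\qquad(j_0\le j\le j_1).\tag{16}$$

For $j_0\le j<j_1$, let $\chi$ equal $1$ on $Q_j$ and be supported in $Q_{j+1}$, with derivatives bounded independently of $j$. The function $u'=g_0+(1-\chi)v$ interpolates and agrees with $u$ outside $Q_{j+1}$. The contributions from outside $Q_{j+1}$ thus cancel in the inequality $E_w(u)\le E_w(u')$. We obtain
$$[u]_{Q_j}^p\le W\|u'\|_{Q_{j+1}}^p\le CW\big(j^\Gamma+V_{j+1}-V_j\big).$$
Combining this with (16) gives $V_j\le A\sqrt j\,(j^\Gamma+V_{j+1}-V_j)$, where $A=CW\ge1$. Therefore
$$V_j\le\frac{A\sqrt j}{1+A\sqrt j}\,\big(V_{j+1}+j^\Gamma\big)\le e^{-1/(2A\sqrt j)}\big(V_{j+1}+j^\Gamma\big).$$

*Iteration.* Iterating from $j_0$ to $j_1$ yields
$$V_{j_0}\le\sum_{j\ge j_0}j^\Gamma e^{-(\sqrt j-\sqrt{j_0})/A}+V_{j_1}e^{-(\sqrt{j_1}-\sqrt{j_0})/A}.$$
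The series is a finite constant. Minimality gives $[u]^p\le W\|g_0\|^p$, so (16) gives $V_{j_1}\le CW\sqrt{j_1}\,n^{2/b}$. Since $\sqrt{j_1}\ge\log^{3/2}n$, the last term tends to zero. Hence $\|u\|_Q^p\le C(V_{j_0}+j_0^\Gamma)$ is bounded in terms of $W$ and $\eta$. ∎

*Proof of Lemma 4.6.* Here $p>d\ge1$. Write $w_1,\dots,w_d$ for the first-order weights. For every $\varphi\in W^{1,p}(\mathbb R^d)$ vanishing at the inputs, minimality gives
$$\sum_{j=1}^dw_j\int|\partial_ju|^{p-2}\partial_ju\,\partial_j\varphi+w_0\int|u|^{p-2}u\,\varphi=0 .$$
Suppose that $\varphi=\chi^p(u-y)$ is such a function, where $y\in\mathbb R$ and $\chi:\mathbb R^d\to[0,1]$ is Lipschitz. Young's inequality and the convexity bound $p|u|^{p-2}u(u-y)\ge|u|^p-|y|^p$ give the Caccioppoli inequality
$$\int\chi^p\big(|\nabla u|^p+w_0|u|^p\big)\le C_W\int\big(|\nabla\chi|^p|u-y|^p+w_0\chi^p|y|^p\big).\tag{17}$$

*Lower bound.* By Lemma 4.1, (7) and Markov's inequality, there is $r_0\in(0,1)$, depending on $\epsilon$, with the following property. With probability at least $1-\epsilon/2$, at least $c_1n/2$ indices satisfy $c\le|y_i|\le C$ and $\delta_i\ge4r_0$.

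Put $r=r_0\min(1,w_0^{-1/p})$, so that $w_0\le r^{-p}$. For each such index we claim that
$$\int_{B(z_i,2r)}|u|^p\ge c_Wr^d .$$
We may assume that the integral is at most $r^d$. Use (17) with $y=y_i$ and a cutoff $\chi$ which equals $1$ on $B(z_i,r)$, vanishes outside $B(z_i,2r)$, and has $|\nabla\chi|\le1/r$. This gives $\int_{B(z_i,r)}|\nabla u|^p\le C_Wr^{d-p}$.

By (6) and Morrey's inequality after rescaling, $|u(z)-y_i|\le C_W(|z-z_i|/r)^s$ on $B(z_i,r)$. So $|u|\ge|y_i|/2$ on $B(z_i,c_Wr)$, proving the claim. The balls $B(z_i,2r)$ are disjoint, and summing gives the lower bound.

*Upper bound.* Clipping $u$ at $\pm\max_i|y_i|$ preserves interpolation, and strictly decreases $E_w$ unless it leaves $u$ unchanged. Hence $|u|\le\max_i|y_i|$, which is at most $\log n$ with probability tending to one.

Put $r=w_0^{-1/p}$ and $U=\bigcup_iB(z_i,r)$. Apply (17) with $y=0$ and $\chi(z)=\min(1,\min_i|z-z_i|/r)$. Since $|\nabla\chi|^p\le w_0\mathbf 1_U$ almost everywhere and $\chi=1$ outside $U$,
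$$\int_{\mathbb R^d}|u|^p\le C_W\int_U|u|^p\le C_W(\log n)^p\,n\,w_0^{-d/p}.\qquad∎$$
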